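# A sharp independence threshold for characteristic functions, and limit laws for k-wise independent sums with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, to first order, how much independence is needed to fix the characteristic function of a sum. To arbitrary real marginal laws and a frequency $t$ we attach an explicit number $K(t)$, additive over the summands. As $K(t)\to\infty$, $k$-wise independence determines the characteristic function at $t$ up to an exponentially small error if $k\ge(1+\epsilon)K(t)$. It allows an error of at least $1/2-o(1)$ if $k\le(1-\epsilon)K(t)$.

We apply this to infinitesimal arrays whose independent sums converge to a stable law of index $0<r\le2$. We consider all subsequential limit laws that arise when each row is only $k$-wise independent. As $k\to\infty$, we characterize their behaviour at the scale $k^{-1/r}$ around points of positive stable density. Their largest Kolmogorov distance from the stable law is asymptotic to an explicit multiple of $k^{-1/r}$; for the Cauchy law it is asymptotic to $(2/3+\sqrt3/\pi)/k$. This gives, for large $k$, the worst-case limiting coverage of stable confidence bounds in nonparametric regression.

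*Keywords:* Pairwise independence; $k$-wise independence; heavy tails; stable laws; nonparametric regression.

## 1. Introduction

Let $\{X_{nj};1\le j\le n,\ n\ge1\}$ be an array of real random variables, let $c_n$ be constants, and put $S_n=\sum_jX_{nj}-c_n$. The normalized error of a linear regression estimator has this form. For consistency, pairwise independence of the errors is often enough. A confidence statement also needs the limit law of $S_n$, which is typically stable for independent errors with heavy tails. We ask how much of this law survives when only every $k$ of the errors are independent.

Our main result, Theorem 4.1, holds for arbitrary marginal laws. It gives a number $K(t)$ which, when it is large, is the threshold in $k$ for the characteristic function at $t$ to be determined. For an infinitesimal array whose independent sums have a limit with Gaussian variance $s^2$ and Lévy measure $\nu$, this number tends to

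$$\frac{s^2t^2}{2}+\int\lambda(tx)\,\nu(dx).\tag{1.1}$$

Here $\lambda$ is the $2\pi$-periodic function given by

$$\lambda(\theta)=\begin{cases}4-4\cos(\theta/2),&|\theta|\le2\pi/3,\\ 1-2\cos\theta,&2\pi/3\le|\theta|\le\pi.\end{cases}$$

So the threshold is the real part of the Lévy–Khinchin exponent, with $\lambda$ in place of $1-\cos$.

From this we obtain, in Theorem 4.3, the local structure of the possible limit laws and the sharp error in the stable limit theorem. In that theorem the dependence may be chosen separately in each row, and $n\to\infty$ before $k\to\infty$. For a fixed $k$, such as $k=2$, we do not describe the limit laws exactly. We do show that they need not equal the stable law, and that they keep its tails when $r<2$.

## 2. Brief review

The fixed design regression model and its weighted estimator, which goes back to Stone [12], are

$$Y_{nj}=f(x_{nj})+\varepsilon_{nj},\qquad \hat f_n(x)=\sum_{j=1}^nW_{nj}(x)Y_{nj}.\tag{2.1}$$

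Xuan, Quyen, An and Dung [15] proved weak consistency of $\hat f_n(x)$, under conditions on the weights, for centered, pairwise independent, identically distributed errors with tail index $1<r<2$. Their paper is our starting point. Related weak laws are given by Thành [13].

Limit laws are more fragile. Janson [9] showed that the central limit theorem fails under pairwise independence; see also Avanzi et al. [1]. Pruss [11] did the same for $k$-wise independence. For sums of fair signs, Benjamini, Gurel-Gurevich and Peled [2] bounded the error by $O(k^{-1/2})$ through the classical moment problem and gave a nearly matching lower bound. Diakonikolas et al. [4, 5] extended the upper bound to weighted sums of signs. Boppana et al. [3] studied residues of sums of bits.

For summands that are themselves symmetric and $r$-stable, Kane, Nelson and Woodruff [10] obtained an upper bound essentially of order $k^{-1/r}$. Gopalan and Yehudayoff [8] and Gopalan, Kane and Meka [7] showed that the mean of a product of variables bounded by one is nearly determined when their total variance is small enough in terms of $k$.

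We borrow from this literature two general methods: truncating an expansion of a product, and perturbing a product measure by a function orthogonal to low degrees. The new point is a single variational problem that makes the two methods meet. We know of no earlier sharp threshold for general marginals, and no earlier sharp constant for $r<2$.

## 3. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line, and $I(A)$ is the indicator of $A$. A law is identified with its distribution function $F$, and $\hat F$ is its characteristic function.

**Definition 3.1.** A *$k$-wise independent version* of $(X_1,\dots,X_n)$ is a random vector with the same one-dimensional marginals in which any $k$ or fewer coordinates are independent. We write $P^*,E^*$ for the fully independent version. A function has *degree at most $k$* if it is a finite sum of bounded measurable functions, each depending on at most $k$ coordinates.

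A function of degree at most $k$ has the same mean in all $k$-wise independent versions. Conversely, if $p\ge0$ and $E^*[(p-1)q]=0$ for all $q$ of degree at most $k$, then $p\,dP^*$ is such a version.

**Definition 3.2.** For a complex random variable $z$ with $|z|=1$, put

$$\kappa(z)=\inf_u\{1+E|u|^2-2|Eu|^2\}.$$

The infimum is over measurable functions $u$ of $z$ with $|u|\le1$ and $u^2=|u|^2z$. For real random variables $X_1,\dots,X_n$, put

$$K(t)=\sum_{j=1}^n\kappa(e^{itX_j}).$$

We have $0\le\kappa\le1$. Multiplying $z$ by a constant of modulus one does not change $\kappa$.

**Lemma 3.3.** *The infimum is attained at some $u$ such that, with $b=Eu$,*

$$u=\min\{1,2\operatorname{Re}(\bar bv)\}\,v,\qquad v^2=z,\qquad \operatorname{Re}(\bar bv)\ge0.\tag{3.1}$$

*If $b=0$, then $Ez=0$. Moreover, $\kappa$ is continuous under convergence in distribution.*

*Proof.* For $b\in\mathbb C$ and admissible $u$, put

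$$\Psi(b,u)=1+2|b|^2+E|u|^2-4\operatorname{Re}(\bar bEu)=1+E|u|^2-2|Eu|^2+2|b-Eu|^2.$$

Then $\kappa=\inf\Psi$. Fix $b$ and a square root $v$ of $z$ with $\operatorname{Re}(\bar bv)\ge0$. The admissible functions are $u=\rho v$ with $-1\le\rho\le1$. Minimizing pointwise in $\rho$ gives the function in (3.1), which we call $u_b$.

The value $\Psi(b,u_b)$ is the mean of a jointly continuous function of $(b,z)$, and it tends to infinity with $|b|$. Hence it has a minimizer $b$. The second formula for $\Psi$ forces $b=Eu_b$. The minimum may therefore be taken over $|b|\le1$, which gives the continuity of $\kappa$.

Finally, $\Psi(b,u_b)=1-2\operatorname{Re}(\bar b^2Ez)$ for $|b|\le1/2$. So $0$ can be a minimizer only if $Ez=0$. ∎

**Lemma 3.4.** *If $z=e^{i\theta}$, then*

(a) $\frac12(1-|Ez|)\le\kappa(z)\le\frac32(1-|Ez|)$;

(b) $0\le E\lambda(\theta)-\kappa(z)\le13\,|1-Ez|^2$.

*Proof.* Direct calculation gives $\Psi(1,u_1)=E\lambda(\theta)$ and $\lambda\le\frac32(1-\cos)$. This proves the first inequality of (b) and, after a rotation, the second inequality of (a).

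For the optimal $u$ we have $z-u^2=(1-|u|^2)z$ and $Eu^2-b^2=E(u-b)^2$. Hence

$$|Ez-b^2|\le1-E|u|^2+E|u-b|^2=1-|b|^2\le\kappa.\tag{3.2}$$

This completes (a). Replacing $u$ by $-u$ if necessary, assume $\operatorname{Re}b\ge0$. Then

$$|1-b|\le|1-b^2|\le|1-Ez|+\kappa\le\tfrac52|1-Ez|.$$

Since $E\lambda(\theta)\le\Psi(1,u)=\kappa+2|1-b|^2$, (b) follows. ∎

An array is *infinitesimal* if $\max_jP(|X_{nj}|>\epsilon)\to0$ for every $\epsilon>0$. For such an array put

$$X'_{nj}=X_{nj}-E[X_{nj}I(|X_{nj}|<1)],\qquad \Pi_{nj}(dx)=\frac{x^2}{1+x^2}P(X'_{nj}\in dx).$$

**Lemma 3.5** ([6])**.** *The independent row sums of an infinitesimal array converge, after centering, to an infinitely divisible law with Gaussian variance $s^2$ and Lévy measure $\nu$ if and only if*

$$\sum_j\Pi_{nj}\to\Pi:=s^2\delta_0+\frac{x^2}{1+x^2}\nu(dx)\quad\text{weakly}.$$

*In that case, for each $t$, the numbers $|1-Ee^{itX'_{nj}}|$ have bounded row sums, and their row maxima tend to zero.*

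For $0<r<2$ define

$$\tau_r=\frac{\int_0^\infty\lambda(x)x^{-r-1}dx}{\int_0^\infty(1-\cos x)x^{-r-1}dx},$$

and put $\tau_2=1$.

**Lemma 3.6.** *Suppose the convergence in Lemma 3.5 holds. Then $K_n(t)=\sum_j\kappa(e^{itX_{nj}})$ converges to (1.1). Suppose also that the limit is the law of a stable variable $\xi$ with $|Ee^{it\xi}|=e^{-|\sigma t|^r}$. Then:*

(a) $K_n(t)\to\tau_r|\sigma t|^r$;

(b) *for every $N$, the rows can be divided into $N$ blocks such that each independent block sum converges in distribution, after centering, to $N^{-1/r}\xi$.*

*Proof.* By Lemmas 3.4(b) and 3.5, $K_n(t)=\sum_jE\lambda(tX'_{nj})+o(1)$. The function $\lambda(tx)(1+x^2)/x^2$ is bounded and continuous, with value $t^2/2$ at zero. This gives (1.1).

For a stable law, either $r=2$ and $\nu=0$, or $s=0$ and the image of $\nu$ under $x\mapsto|x|$ has density proportional to $x^{-r-1}$. This gives (a).

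For (b), assign the indices independently and uniformly to $N$ blocks. Since $\max_j\Pi_{nj}(\mathbb R)\to0$, Chebyshev's inequality shows that the sum of the $\Pi_{nj}$ over each block tends weakly to $\Pi/N$, in probability. Choose deterministic partitions with this property and apply Lemma 3.5. ∎

**Lemma 3.7.** *Let $\xi_j$ be centered, real and $k$-wise independent, with $|\xi_j|\le9$ and $\sum E\xi_j^2\le9k$. For $0<\eta<1$ there is $c=c(\eta)>0$ such that*

$$P\Big(\Big|\sum\xi_j\Big|>\eta k\Big)\le e^{2-ck}.$$

*Proof.* Put $a=\eta/72$. For even $m\le k$,

$$E\Big(\sum\xi_j\Big)^m\le m!\,a^{-m}E^*\cosh\Big(a\sum\xi_j\Big)\le(m/a)^me^{9a^2k}.$$

Take the largest even $m\le a\eta k/e$. Markov's inequality gives the bound $e^{-m+a\eta k/8}\le e^{2-a\eta k/5}$. ∎

**Lemma 3.8** (Beurling; see [14])**.** *There is a bounded smooth function $B\ge I_{[0,\infty)}$ with $B(-\infty)=0$ and $\int(B-I_{[0,\infty)})=\pi$, such that $B'$ is integrable and $\int B'(x)e^{itx}dx=0$ for $|t|\ge1$.*

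## 4. Results

We begin with the threshold theorem. It makes no assumption on the marginal laws.

**Theorem 4.1.** *Let $X_1,\dots,X_n$ be real random variables with sum $S$. Let $t\in\mathbb R$, $K=K(t)$ and $k\ge2$. Put*

$$D_k=\sup|Ee^{itS}-E^*e^{itS}|,$$

*where the supremum is over all $k$-wise independent versions.*

(a) *If $0<\epsilon<1$ and $K\le(1-\epsilon)k$, then $D_k\le C\min\{\sqrt K,e^{-ck}\}$, where $C$ and $c$ depend only on $\epsilon$.*

(b) *If $K>k$, then $D_k\ge\dfrac12-\dfrac{C\sqrt K}{K-k}$, where $C$ is an absolute constant.*

*Proof.* Put $z_j=e^{itX_j}$ and $Z=\prod z_j$. Let $u_j,v_j,b_j$ be given by Lemma 3.3.

**Part (a).** We write $Z$ as a sum of squares and approximate the terms being squared. Put

$$s_j=(1-|u_j|^2)^{1/2}v_j,\qquad e_j=u_j-b_j.$$

Then

$$s_j^2+u_j^2=z_j,\qquad |s_j|^2+|u_j|^2=1,\qquad E(|s_j|^2+2|e_j|^2)=\kappa(z_j).$$

For $\zeta\in\mathbb C$, define a random vector $V(\zeta)$, indexed by the subsets $A$ of $\{1,\dots,n\}$, by

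$$V_A(\zeta)=\prod_{j\in A}\zeta s_j\prod_{j\notin A}(b_j+\zeta^2e_j).$$

The vector $V=V(1)$ has Euclidean norm one, and $\sum_AV_A^2=Z$.

Let $U$ be the sum of the Taylor coefficients of $V(\zeta)$ of order at most $k$. Thus

$$U_A=\prod_{j\in A}s_j\sum_{\substack{A'\cap A=\emptyset\\|A|+2|A'|\le k}}\ \prod_{j\in A'}e_j\prod_{j\notin A\cup A'}b_j.$$

A product of two terms of $U_A$ involves at most $|A|+|A'|+|A''|\le k$ coordinates. Hence $q=\sum_AU_A^2$ and $\|U\|^2$ have degree at most $k$. Under $P^*$, terms with different $A'$ are orthogonal. Therefore, in every $k$-wise independent version,

$$Eq=E^*q,\qquad E\|U\|^2=E^*\|U\|^2\le E^*\|V\|^2=1.\tag{4.1}$$

Put $Q=\sum(|s_j|^2+2|e_j|^2)$ and $L=\sum\bar b_je_j$. For $|\zeta|=R>1$,

$$\|V(\zeta)\|^2=\prod_j\Big(1+(R^2-1)|s_j|^2+(R^4-1)|e_j|^2+2\operatorname{Re}\big((\zeta^2-1)\bar b_je_j\big)\Big).$$

The factors are nonnegative. Use $1+x\le e^x$ and $R^2-1\le(R^4-1)/2$, and then Cauchy's estimate for the coefficients. This gives

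$$\|V-U\|\le\frac{R^{-k}}{R-1}\exp\Big(\frac{R^4-1}{4}Q+(R^2+1)|L|\Big).$$

Choose $R>1$ close to one, and then $\eta>0$ small, so that

$$(1-\epsilon/2)\frac{R^4-1}{4}+(R^2+1)\eta<\log R.$$

On the event $\Omega_0=\{Q\le(1-\epsilon/2)k,\ |L|\le\eta k\}$ we then have $\|V-U\|\le\delta:=Ce^{-ck}$. Since $EQ=K$, Lemma 3.7 applies to $Q-K$, $\operatorname{Re}L$ and $\operatorname{Im}L$. It gives $P(\Omega_0^c)\le Ce^{-ck}$.

On $\Omega_0$ we have $\|U\|^2\ge1-2\delta$. So (4.1) yields

$$E[\|U\|^2I(\Omega_0^c)]\le2\delta+P(\Omega_0^c).$$

Now $|Z-q|\le\delta(2+\delta)$ on $\Omega_0$, and $|Z-q|\le1+\|U\|^2$ everywhere. Hence $E|Z-q|\le Ce^{-ck}$ in every version, including the independent one. By (4.1), $D_k\le Ce^{-ck}$.

For the other bound, rotate each $z_j$ so that $Ez_j\ge0$, and write $z_j=e^{i\theta_j}$ with $|\theta_j|\le\pi$. Since $E\sin\theta_j=0$, Lemma 3.4(a) gives

$$|E\theta_j|\le E\theta_j^2\le\pi^2\kappa(z_j).$$

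By pairwise independence, $E|Z-1|\le E|\sum\theta_j|\le\pi\sqrt K+\pi^2K$. Together with $D_k\le2$, this gives $D_k\le C\sqrt K$.

**Part (b).** We work under $P^*$. We shall construct a function $H$ with $|H|\le1$ that is close to $Z$ and orthogonal to degree $k$.

Fix a coordinate and omit its index. Put $\beta=\bar bv$ if $2\operatorname{Re}(\bar bv)>1$, and $\beta=1/2$ otherwise. Define

$$\gamma=1-\beta,\qquad h(\zeta)=z\,\frac{1-\bar\beta+\bar\beta\zeta}{\beta+(1-\beta)\zeta}.$$

In the first case $|\beta|>|1-\beta|$, so $h$ is an automorphism of the unit disc. In the second case $h$ is the constant $z$. In both cases $h$ is analytic on the closed disc and has modulus one on the circle.

If $b\ne0$, then $h(0)=(u-b)/\bar b$. Indeed, (3.1) gives $u=v$ in the first case and $u=\bar bz+b$ in the second. If $b=0$, then $h=z$ and $Ez=0$. So in all cases

$$Eh(0)=0.\tag{4.2}$$

Checking the two cases also gives $2\operatorname{Re}\gamma=1+|u|^2-2\operatorname{Re}(\bar bu)$. Since $|\beta|\le1$, we obtain

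$$E(2\operatorname{Re}\gamma)=\kappa,\qquad|\gamma|^2\le2\operatorname{Re}\gamma\le1,\qquad|E\gamma|\le\tfrac52\kappa.\tag{4.3}$$

For the last inequality, note that $\gamma=1-\bar bu$ in the first case. In the second case the difference is at most $3/2$ and $2\operatorname{Re}\gamma=1$, so that case has probability at most $\kappa$. Now apply (3.2).

Write $\prod_jh_j(\zeta)=\sum_{l\ge0}A_l\zeta^l$. Let $q$ be a bounded function of at most $k$ coordinates. By independence and (4.2), $E^*[q\prod_jh_j(\zeta)]$ vanishes to order at least $n-k$ at zero. Hence

$$E^*[qA_l]=0\qquad\text{for }l<n-k.\tag{4.4}$$

Put $m=\lceil K\rceil$ and $M=m-k$. Let $\psi$ be a probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree less than $M$ and satisfies $\int\theta^2\psi(\theta)d\theta\le C/M^2$. A Jackson kernel has these properties. Define

$$H=\int_{-\pi}^{\pi}\psi(\theta)e^{-i(n-m)\theta}\prod_jh_j(e^{i\theta})\,d\theta.$$

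This is a linear combination of the $A_l$ with $l<n-m+M=n-k$. By (4.4),

$$|H|\le1,\qquad E^*[qH]=0\quad\text{for all }q\text{ of degree at most }k.\tag{4.5}$$

Next we compare $H$ with $Z$. Put $\Gamma=\sum\gamma_j$. For $|\theta|\le1/2$,

$$h_j(e^{i\theta})=z_je^{i\theta}\exp\big(-2i\operatorname{Im}\log(1+\gamma_j(e^{i\theta}-1))\big).$$

Expand the logarithms and use $\sum|\gamma_j|^2\le2|\Gamma|$. This gives

$$2\sum_j\operatorname{Im}\log(1+\gamma_j(e^{i\theta}-1))=2\theta\operatorname{Re}\Gamma+O(\theta^2|\Gamma|).$$

The range $|\theta|>1/2$ has $\psi$-mass $O(M^{-2})$. Therefore, pointwise,

$$|H-Z|\le C\Big(\frac{1+|2\operatorname{Re}\Gamma-K|}{M}+\frac{1+|\Gamma|}{M^2}\Big).\tag{4.6}$$

By (4.3), $2\operatorname{Re}\Gamma$ has mean $K$, the variance of $\Gamma$ is at most $K$, and $|E^*\Gamma|\le\frac52K$. Since also $|H-Z|\le2$, we get

$$E^*|H-Z|\le\frac{C\sqrt K}{K-k}.$$

For $|\omega|=1$, the density $1+\operatorname{Re}(\omega\bar H)$ defines a $k$-wise independent version, by (4.5). Denote its expectation by $E_\omega$. The average of $\bar\omega(E_\omega Z-E^*Z)$ over the unit circle equals $\frac12E^*[\bar HZ]$. Hence $D_k\ge\frac12(1-E^*|H-Z|)$, which proves (b). ∎

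To construct limit laws, we need to change several frequencies at the same time.

**Proposition 4.2.** *Fix $J\ge1$ and $\epsilon>0$. Let $X_1,\dots,X_N$ be real random variables with sum $S$, and let*

$$w(x)=1+\operatorname{Re}\sum_{l=1}^Ja_le^{it_lx}\ge0,\qquad|a_l|\le2.$$

*Assume that $K(t_l)\ge k+\epsilon N$ for every $l$. If $N\ge N_0(J,\epsilon)$, there is a $k$-wise independent version $p\,dP^*$ with $p\le1+2J$ and*

$$P^*\big(|p-w(S)|>CN^{-1/6}\big)\le2Je^{-2N^{1/3}},$$

*where $C$ depends only on $J$ and $\epsilon$.*

*Proof.* Put $d=\lfloor\sqrt N\rfloor$. For each frequency $t_l$, construct $H_l$ and $\Gamma_l$ as above, with $k+2d$ in place of $k$. For large $N$ the corresponding $M$ is at least $\epsilon N/2$. Put

$$\Theta_l=\frac{2\operatorname{Re}\Gamma_l-K(t_l)}{N}\in[-1,1],\qquad\chi=\Big(1-\frac1J\sum_l\Theta_l^2\Big)^d.$$

Since $|\Gamma_l|\le N$, (4.6) gives $|H_l-e^{it_lS}|\le C(|\Theta_l|+1/N)$. Also $0\le\chi\le1$ and $\chi|\Theta_l|\le\sqrt{J/d}$. Thus $\Xi=\chi\operatorname{Re}\sum_la_lH_l$ satisfies, everywhere,

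$$|\Xi-\chi(w(S)-1)|\le\eta:=CN^{-1/4}.$$

It follows that $p=1+\Xi/(1+\eta)$ lies between $0$ and $1+2J$. Since $\chi$ has degree at most $2d$, (4.5) shows that $p\,dP^*$ is a $k$-wise independent version.

Finally, $|p-w(S)|\le C(\eta+1-\chi)$ and $1-\chi\le d\max_l\Theta_l^2$. Hoeffding's inequality gives $P^*(|\Theta_l|>N^{-1/3})\le2e^{-2N^{1/3}}$, and the claim follows. ∎

We now turn to limit laws, under the following assumption.

**(S)** The array $\{X_{nj}\}$ is infinitesimal. Under independence, $S_n=\sum_jX_{nj}-c_n$ converges to a stable law $G$ with density $g$ and $|\hat G(t)|=e^{-|\sigma t|^r}$, where $0<r\le2$ and $\sigma>0$.

Let $\mathcal L_k$ be the set of all subsequential limit laws of $S_n$ when each row is replaced by an arbitrary $k$-wise independent version. Put

$$T_k=\sigma^{-1}(k/\tau_r)^{1/r}.$$

By Lemma 3.6(a), $K_n(t)\to k|t/T_k|^r$, so $T_k$ is the critical frequency.

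Let $\mathcal M$ be the set of positive measures $\mu$ on $\mathbb R$ such that $\sup_x\mu([x,x+1])<\infty$ and

$$\int\varphi\,d\mu=\int\varphi(x)\,dx\tag{4.7}$$

for every continuous $\varphi=O(x^{-2})$ whose Fourier transform has compact support in $(-1,1)$. These measures agree with Lebesgue measure at all frequencies below one.

**Theorem 4.3.** *Assume (S).*

(a) *Let $g(y)>0$. For $F_k\in\mathcal L_k$, define the magnified measures*

$$\mu_k(A)=\frac{T_k}{g(y)}\,F_k\Big(y+\frac{A}{T_k}\Big).$$

*A locally finite measure $\mu$ is the vague limit of $\mu_k$ as $k\to\infty$, for some choice of the $F_k$, if and only if $\mu\in\mathcal M$.*

(b) *For every $y$, as $k\to\infty$,*

$$\sup_{F\in\mathcal L_k}F(y)=G(y)+\frac{\pi g(y)+o(1)}{T_k},\qquad\inf_{F\in\mathcal L_k}F(y)=G(y)-\frac{\pi g(y)+o(1)}{T_k}.$$

*Moreover,*

$$\Delta_k:=\sup_{F\in\mathcal L_k}\sup_y|F(y)-G(y)|\sim\pi\sigma\|g\|_\infty\Big(\frac{\tau_r}{k}\Big)^{1/r}.$$

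*Proof.* **Step 1: low frequencies.** For $k\ge2$ and small $t$, Theorem 4.1(a) gives, for any choice of versions,

$$\limsup_n|1-Ee^{itS_n}|\le|1-\hat G(t)|+C|t|^{r/2}.$$

By the truncation inequality for characteristic functions, $\{S_n\}$ is tight. The same theorem gives, uniformly in $F\in\mathcal L_k$,

$$|\hat F(t)-\hat G(t)|\le C\min\{|t|^{r/2},e^{-ck}\}\qquad\text{for }|t|\le(1-\epsilon)T_k.\tag{4.8}$$

The constants depend only on $\epsilon$, $r$ and $\sigma$.

**Step 2: necessity in (a).** The density $g$ is bounded and uniformly continuous. Let $\varphi$ be as in (4.7). Fourier inversion and (4.8) give

$$T_k\int\varphi(T_k(x-a))\,dF_k(x)=g(a)\int\varphi(x)\,dx+o(1),$$

uniformly in $a$. Choosing $\varphi\ge I_{[0,1]}$ shows that $\mu_k([x,x+1])$ is bounded uniformly in $x$ and $k$. We may therefore pass to the vague limit in $\int\varphi\,d\mu_k$. Taking $a=y$ gives $\mu\in\mathcal M$.

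**Step 3: sufficiency for trigonometric densities.** Let $\mu=w(x)dx$, where $w\ge0$ is a trigonometric polynomial with constant term one and other frequencies $\pm\omega_1,\dots,\pm\omega_J$, all $\omega_l>1$. Nonnegativity implies the coefficient bound in Proposition 4.2.

Let $\xi$ have law $G$. Apply Lemma 3.6(a) to the array whose $L$th row consists of $L$ copies of $L^{-1/r}\xi$. It gives

$$L\,\kappa\big(e^{i\omega_lT_1L^{-1/r}\xi}\big)\to\omega_l^r>1.$$

Fix an integer $L$ and $\epsilon>0$ such that the left side is at least $1+2\epsilon$ for every $l$.

Given $k$, divide the rows into $N=Lk$ blocks as in Lemma 3.6(b). Note that $T_kN^{-1/r}=T_1L^{-1/r}$. By the continuity of $\kappa$, for all large $n$ the $N$ block sums satisfy

$$K(\omega_lT_k)\ge(1+\epsilon)k=k+(\epsilon/L)N.$$

For large $k$, apply Proposition 4.2 to the block sums and the function $x\mapsto w(T_k(x-c_n-y))$. Any $k$ entries of a row lie in at most $k$ blocks. So the resulting density gives a $k$-wise independent version of the whole row.

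Let $F_k$ be a subsequential limit law of these versions. For continuous $\varphi\ge0$ with compact support, the proposition yields

$$\Big|\int\varphi\,d\mu_k-\int\varphi(x)w(x)\frac{g(y+x/T_k)}{g(y)}\,dx\Big|\le C\big(N^{-1/6}+T_ke^{-2N^{1/3}}\big).$$

Hence $\mu_k\to w(x)dx$ vaguely.

**Step 4: sufficiency in general.** The set of attainable limits is vaguely closed, by a diagonal argument. Taking Fejér means, we see that it contains every positive periodic measure of mean density one whose nonzero frequencies exceed one in modulus.

Let $\mu\in\mathcal M$. We use the classical periodization with the function

$$\phi(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2,$$

whose Fourier transform is $2\pi(1-|t|)_+$. For an integer $L\ge3$, let $\mu^{(L)}$ be the sum of the translates of $\phi(x/L)\mu(dx)$ by all multiples of $2\pi L$. By (4.7), its Fourier coefficient at the frequency $j/L$ is

$$\frac1{2\pi L}\int e^{-ijx/L}\phi(x/L)\,d\mu(x)=(1-|j|)_+\qquad\text{for }|j|\le L-2.$$

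So $\mu^{(L)}$ has mean density one, and its nonzero frequencies have modulus at least $1-1/L$. Contract the line by the factor $1-2/L$ and multiply the measure by the same factor. The resulting measure is attainable.

On a fixed compact set, the nonzero translates contribute mass $O(L^{-2})$, because $\sup_x\mu([x,x+1])<\infty$. Hence these attainable measures converge vaguely to $\mu$. This proves (a).

**Step 5: the upper bound in (b).** Put $T=(1-\epsilon)T_k$ and let $B$ be as in Lemma 3.8. For $F\in\mathcal L_k$,

$$F(y)-G(y)\le\int B(T(y-x))\,d(F-G)(x)+\frac1T\int(B-I_{[0,\infty)})(x)\,g(y-x/T)\,dx.$$

The second term is $(\pi g(y)+o(1))/T$, uniformly in $y$. The first term is the convolution of $F-G$ with $TB'(T\,\cdot)$. By Fourier inversion and (4.8), its modulus is at most

$$C\int_{-T}^T\frac{|\hat F(t)-\hat G(t)|}{|t|}\,dt\le CT^{r/4}e^{-ck/2}=o(1/T_k).$$

Reflection gives the opposite inequality. Since $\epsilon$ is arbitrary,

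$$|F(y)-G(y)|\le\frac{\pi g(y)+o(1)}{T_k},\qquad\text{uniformly in }y\text{ and }F\in\mathcal L_k.\tag{4.9}$$

**Step 6: sharpness in (b).** If $g(y)=0$, then (4.9) is enough. Let $g(y)>0$ and $0<\delta<1$. By Poisson summation, the measure with mass $2\pi$ at each point of $2\pi\mathbb Z-\delta$ belongs to $\mathcal M$. Choose $F_k$ for this measure by (a), and put $y_k=y+(2\pi-2\delta)/T_k$. Then

$$F_k(y_k)-F_k(y)=o(1/T_k),\qquad G(y_k)-G(y)=\frac{(2\pi-2\delta)g(y)+o(1)}{T_k}.$$

Applying (4.9) at $y_k$ gives

$$F_k(y)-G(y)\ge\frac{(\pi-2\delta)g(y)+o(1)}{T_k}.$$

Let $\delta\to0$. This proves the formula for the supremum, and the reflected lattice gives the infimum. Finally, (4.9) and the choice of $y$ at the maximum of $g$ give the formula for $\Delta_k$. ∎

The sets $\mathcal L_k$ decrease with $k$, so $\Delta_k>0$ for every $k\ge2$. Thus, under (S), no fixed order of independence guarantees the stable limit. For $r<2$, however, the tails survive under pairwise independence. This needs only the usual truncation argument, as used in [15].

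**Proposition 4.4.** *Assume (S) with $r<2$, and let $\nu$ be the Lévy measure of $G$. Every $F\in\mathcal L_2$ satisfies, as $x\to\infty$,*

$$x^r(1-F(x))\to\nu((1,\infty)),\qquad x^rF(-x)\to\nu((-\infty,-1)).$$

*Proof.* For $a>0$ write $S_n=S_n'+S_n''+d_n$. Here $S_n'=\sum_jX'_{nj}I(|X'_{nj}|>a)$, the term $S_n''$ is the centered sum of the truncated variables, and $d_n$ is a constant.

Use Lemma 3.5 and pairwise independence. Up to terms $o(1)$ as $n\to\infty$:

- $\operatorname{Var}S_n''\le Ca^{2-r}$;
- the mean number of nonzero terms of $S_n'$ is at most $Ca^{-r}$;
- the mean number of pairs of such terms is at most $Ca^{-2r}$.

The last bound gives, for $b>a$,

$$P(S_n'>b)=\nu((b,\infty))+O(a^{-2r})+o(1).$$

The first two bounds and the tightness of $S_n$ give $|d_n|\le2a$ for large $a$ and then large $n$.

Take $a=\delta x$ with $0<4\delta<\epsilon<1/2$. By Chebyshev's inequality,

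$$P(|S_n-S_n'|>\epsilon x)\le C\epsilon^{-2}\delta^{2-r}x^{-r}+o(1).$$

Use $b=(1\pm\epsilon)x$, and let successively $n\to\infty$, $x\to\infty$, $\delta\to0$ and $\epsilon\to0$. The left tail is treated in the same way. ∎

Our last theorem applies these results to the regression estimator.

**Theorem 4.5.** *In the model (2.1), fix $x$ and let all errors have one common law. Suppose that $a_n>0$ and $\max_j|W_{nj}(x)|=o(a_n)$. Suppose also that, for independent errors, $(\hat f_n(x)-f(x))/a_n$ converges to a stable law $G$ as in (S).*

(a) *If $r<2$ and the errors in each row are pairwise independent, then $(\hat f_n(x)-f(x))/a_n$ is tight, and all its subsequential limit laws have the tails given in Proposition 4.4.*

(b) *Let $0<\alpha<1$ and $G(y)=1-\alpha$. As $k\to\infty$,*

$$\inf\ \liminf_{n\to\infty}P\big(f(x)\ge\hat f_n(x)-ya_n\big)=1-\alpha-\big(\pi\sigma g(y)+o(1)\big)\Big(\frac{\tau_r}{k}\Big)^{1/r}.$$

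*The infimum is over all error arrays with the given marginal law and $k$-wise independent rows.*

*Proof.* Put

$$X_{nj}=\frac{W_{nj}(x)\varepsilon_{nj}}{a_n},\qquad c_n=\frac{f(x)-\sum_jW_{nj}(x)f(x_{nj})}{a_n}.$$

Then (S) holds and $S_n=(\hat f_n(x)-f(x))/a_n$. Part (a) follows from Step 1 above and Proposition 4.4.

The event in (b) is $\{S_n\le y\}$. By tightness and the portmanteau theorem, the infimum lies between $\inf_{F\in\mathcal L_k}F(y-)$ and $\inf_{F\in\mathcal L_k}F(y)$. Since $G$ and $g$ are continuous, (4.9) also holds for $F(y-)$. Theorem 4.3(b) completes the proof. ∎

## 5. Examples

**Example 5.1.** For a fair bit $X$, Definition 3.2 gives $\kappa(e^{itX})=1-|\cos(t/2)|$. Take $t=2\pi/3$ in Theorem 4.1. The sum of $n$ fair, $k$-wise independent bits is asymptotically uniform modulo $3$ if $k\ge(\frac12+\epsilon)n$. It need not be if $k\le(\frac12-\epsilon)n$.

Next take $n$ events of probability $p$, where $p\to0$ and $np\to\infty$. Lemma 3.4(b) gives $K(\pi)\sim3np$. So the threshold for the parity of the number of events that occur is three times their expected number.

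**Example 5.2.** For a symmetric stable law, $\pi\sigma\|g\|_\infty=\Gamma(1+1/r)$, where $\Gamma$ is now Euler's function. Hence

$$\Delta_k\sim\Gamma(1+1/r)\,(\tau_r/k)^{1/r}.$$

For $r=2$ this is $\sqrt\pi/(2\sqrt k)$. That value agrees with the classical Chebyshev–Markov–Stieltjes bound for laws sharing $k$ moments with the normal law.

For $r=1$, the identity $\sum_j(x+2\pi j)^{-2}=1/(4\sin^2(x/2))$ gives

$$\int_0^\infty\frac{\lambda(x)}{x^2}dx=\int_0^{2\pi/3}\frac{dx}{1+\cos(x/2)}+\int_{2\pi/3}^{\pi}\Big(1-\frac1{4\sin^2(x/2)}\Big)dx=\frac\pi3+\frac{\sqrt3}2.$$

Dividing by $\pi/2$ gives $\tau_1$. For a Cauchy limit we therefore have

$$\Delta_k\sim\Big(\frac23+\frac{\sqrt3}{\pi}\Big)\frac1k.$$

**Example 5.3.** Take the design and, up to scale, the error law used in the simulation of [15]. Thus $x_{nj}=j/n$, and the errors are symmetric with

$$P(|\varepsilon|>y)=\frac1{y^{3/2}\max\{1,\log y\}+1}.$$

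Let $\hat f_n(x)$ be the average of the responses at the $N_n=\lfloor n^{2/3}\rfloor$ design points nearest to $x\in(0,1)$, and let $f$ be Lipschitz.

For independent errors, the classical stable limit theorem applies with $r=3/2$ and $a_n$ of order $n^{-2/9}(\log n)^{-2/3}$. The bias is $O(n^{-1/3})=o(a_n)$, so the assumptions of Theorem 4.5 hold. Hence $a_n$ is the exact rate of convergence for every pairwise independent error array with this marginal law.

Numerical integration gives $\tau_{3/2}\approx1.12$. Under $k$-wise independence, the largest limiting Kolmogorov error of the stable approximation is therefore asymptotic to $C_0k^{-2/3}$, with $C_0=\Gamma(5/3)\,\tau_{3/2}^{2/3}\approx0.975$.

## References

[1] Avanzi B., Boglioni Beaulieu G., Lafaye de Micheaux P., Ouimet F. and Wong B., 2021, A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables, J. Math. Anal. Appl., 499, 124982.

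[2] Benjamini I., Gurel-Gurevich O. and Peled R., 2012, On k-wise independent distributions and Boolean functions, arXiv:1201.3261.

[3] Boppana R., Håstad J., Lee C.H. and Viola E., 2019, Bounded independence versus symmetric tests, ACM Trans. Comput. Theory, 11(4).

[4] Diakonikolas I., Gopalan P., Jaiswal R., Servedio R.A. and Viola E., 2010, Bounded independence fools halfspaces, SIAM J. Comput., 39, 3441-3462.

[5] Diakonikolas I., Kane D.M. and Nelson J., 2010, Bounded independence fools degree-2 threshold functions, Proc. 51st FOCS, 11-20.

[6] Gnedenko B.V. and Kolmogorov A.N., 1954, Limit Distributions for Sums of Independent Random Variables, Addison-Wesley.

[7] Gopalan P., Kane D.M. and Meka R., 2018, Pseudorandomness via the discrete Fourier transform, SIAM J. Comput., 47, 2451-2487.

[8] Gopalan P. and Yehudayoff A., 2020, Concentration for limited independence via inequalities for the elementary symmetric polynomials, Theory of Computing, 16.

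[9] Janson S., 1988, Some pairwise independent sequences for which the central limit theorem fails, Stochastics, 23, 439-448.

[10] Kane D.M., Nelson J. and Woodruff D.P., 2010, On the exact space complexity of sketching and streaming small norms, Proc. 21st SODA, 1161-1178.

[11] Pruss A.R., 1998, A bounded N-tuplewise independent and identically distributed counterexample to the CLT, Probab. Theory Related Fields, 111, 323-332.

[12] Stone C.J., 1977, Consistent nonparametric regression, Ann. Statist., 5, 595-645.

[13] Thành L.V., 2022, On weak laws of large numbers for maximal partial sums of pairwise independent random variables, arXiv:2208.00130.

[14] Vaaler J.D., 1985, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc., 12, 183-216.

[15] Xuan T.D., Quyen N.T., An N.T.T. and Dung L.V., 2021, Convergence in probability for the estimator of nonparametric regression model based on pairwise independent errors with heavy tails, DTU Journal of Science and Technology, 02(45), 51-57.
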